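# Sharp Reaching Time Estimates for Variable Structure Control under the Persidskii LMI

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines what the diagonal Linear Matrix Inequality (LMI) of Variable Structure Control (VSC) implies about the reaching time, for a constant uncertain input matrix and norm bounded disturbances. From every initial state, the reaching time either equals the minimum time that any control with the same range can guarantee, which is given in closed form, or is at most half of the usual estimate. A convex design condition follows. Without disturbances, it is the best possible estimate that depends only on the Lyapunov weights and the initial state and is unchanged by appending states at rest. Also without disturbances, a closed-loop phase below 45° yields a dimension-free Euclidean estimate, whereas no such estimate holds for phases close to 90°. Exact worst-case reaching times are obtained for a published visual servoing design.

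## I. Introduction

This paper starts from the recent work of Geromel, Hsu and Nunes [1], where robust VSC gains are designed by minimizing a reaching time estimate subject to LMIs. In the first example of [1] the estimate is 0.4309, while simulation gives about 0.21. The gap is attributed there to parameter uncertainty, and new Lyapunov functions are called for. We ask instead how slow a system that satisfies the same LMI can actually be.

Estimates based on a weighted sum of absolute values are classical [2]. Their connection with diagonal stability and Persidskii type functions is due to [3], and related LMI designs appear in [4]. For a symmetric closed-loop matrix and no disturbance, VSC is the gradient flow of a norm. The extinction time of such flows lies between a dual norm and a multiple of a Hilbert norm of the initial state, and it is known exactly when the flow yields a spectral decomposition [5]. These are the closest results we know of. They rely on a symmetry that is generally lost when the input matrix is uncertain.

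Three results are obtained. First, the reaching time is either the minimum time for the given control range or at most half of the estimate of [1] (Theorem 1). This holds with disturbances, requires nothing beyond the hypotheses of [1], and explains the two numbers above. Second, in the disturbance free case, we find the exact supremum of the reaching time over all systems with given Lyapunov weights, when additional states initially at rest are allowed (Theorem 2). Third, again without disturbances, we show how the phase of the closed-loop matrix governs the growth of the reaching time with the dimension (Theorems 3 and 4).

Section II states the problem. Section III contains the reaching time theorem and the design conditions. Section IV proves optimality, and Section V treats phase bounds. Section VI returns to the examples of [1], and Section VII concludes.

### A. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meaning. For $H\ge0$, $\|a\|_H^2=a^THa$. The coordinate vectors are $e_j$, and $(\bullet)$ is a block determined by symmetry. The function ${\rm sign}$ acts componentwise with ${\rm sign}(0)=0$, and
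$${\rm Sign}(x)=\{s:\ \|s\|_\infty\le1,\ s^Tx=\|x\|_1\}.$$

## II. Problem Statement

Consider the system
$$\dot\sigma=Bu+f(t),\qquad u=K\,{\rm sign}(\sigma),\qquad \sigma(0)=\sigma_0\in\mathbb R^n. \tag{1}$$
Its Filippov solutions [6] satisfy $\dot\sigma=BKs+f$ with $s(t)\in{\rm Sign}(\sigma(t))$ almost everywhere. The assumptions are those of [1]:

i) The matrix $B\in\mathbb R^{n\times m}$ is constant and belongs to $\mathbb B={\rm co}\{B_i\}_{i\in\mathbb K}$, with $\mathbb K$ finite.

ii) The disturbance is Lipschitz continuous and $\|f(t)\|\le\delta$.

iii) There exist a diagonal matrix $P_d>0$ and a scalar $\beta>0$ such that
$$K^TB^TP_d+P_dBK+(1+\delta^2/\beta)I+\beta P_d^2\le0. \tag{2}$$

When $\delta=0$, both terms containing $\beta$ are omitted. The strict inequality used in [1] will not be needed.

For a given $B$, the reaching time $T_r(\sigma_0)$ is the supremum, over all disturbances and solutions, of the first time after which $\sigma$ remains zero. The estimate of [1] is
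$$T_r(\sigma_0)\le2v(\sigma_0),\qquad v(\sigma)=\|P_d\sigma\|_1. \tag{3}$$
Our goal is to replace (3) by the best estimate that (2) allows.

## III. Reaching Time Determination

Set $M=-2P_dBK$. By (2), $M+M^T\ge2I$, so $BK$ is nonsingular. Define
$$x=2P_d\sigma,\qquad y=M^{-1}x=-(BK)^{-1}\sigma,\qquad d=-(BK)^{-1}f.$$
Then $v=\|x\|_1/2$ and
$$\dot x=-M(s-d),\qquad \dot y=-s+d,\qquad s\in{\rm Sign}(x). \tag{4}$$
The vector $d$ ranges over a centered ellipsoid $\mathbb D$, on which the maximum of $d_j$ is $\delta_j=\delta\|e_j^T(BK)^{-1}\|$. Since $s^TMd=2s^TP_df\le\beta\|P_ds\|^2+\delta^2/\beta$, inequality (2) gives
$$s^TM(s-d)\ge\|s\|^2\quad\text{whenever }\|s\|\ge1,\ d\in\mathbb D. \tag{5}$$
It follows that every $\delta_j<1$. Otherwise $\mathbb D$ would contain a vector with $\|d\|_\infty=1$, and $s=d$ would violate (5). We can therefore define the norm
$$\tau(\sigma)=\max_j\frac{|y_j|}{1-\delta_j}=\max_j\frac{|e_j^T(BK)^{-1}\sigma|}{1-\delta\|e_j^T(BK)^{-1}\|}. \tag{6}$$

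This is the minimum time that can be guaranteed by controls $u=Ks$ with $\|s\|_\infty\le1$, even when $B$ is known. Indeed, let $j$ attain the maximum at $\sigma_0$. Under a constant disturbance with $d_j=\delta_j{\rm sign}(y_j(0))$, no such control decreases $|y_j|$ at a rate above $1-\delta_j$. Conversely, the decoupling law $s={\rm sign}(y)$ reaches the origin within time $\tau(\sigma_0)$. This is an elementary case of a linear pursuit game [7]. The decoupling law requires knowledge of $B$, which (1) does not.

**Theorem 1.** *Let $B\in\mathbb B$ be given and let i)–iii) hold. Then, for every $\sigma_0$,*
$$\tau(\sigma_0)\le T_r(\sigma_0)\le\max\{\tau(\sigma_0),v(\sigma_0)\}\le\Theta(\sigma_0), \tag{7}$$
*where*
$$\Theta(\sigma)=\max\big\{\|P_d\sigma\|_1,\ \|P_d\sigma\|+\|P_d\sigma\|_\infty\big\}. \tag{8}$$
*In particular, if $\tau(\sigma_0)\ge v(\sigma_0)$, then $T_r(\sigma_0)=\tau(\sigma_0)$ and a constant disturbance is a worst one.*

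*Proof:* The lower bound was proved above. We next establish two properties of $\tau$.

Let $\sigma\ne0$, let $j$ attain the maximum in (6), and suppose by symmetry that $y_j>0$. Choose $d\in\mathbb D$ with $d_j=\delta_j$ and put $\hat s=y/\tau+d$. Then $\hat s_j=1$ and $M(\hat s-d)=x/\tau$, so (5) yields
$$\tau\|\hat s\|^2\le\hat s^Tx. \tag{9}$$
Equivalently, $\|2\tau\hat s-x\|\le\|x\|$. The $j$-th component gives $2\tau\le\|x\|+\|x\|_\infty$, which proves the last inequality in (7).

Suppose in addition that $x_j\le0$, and let $a=\max_{i\ne j}|\hat s_i|$, with $a=0$ if $n=1$. Then (9) gives $\tau(1+a^2)\le a\|x\|_1=2av$, and hence $\tau\le v$. Consequently,
$$\tau>v\ \Longrightarrow\ x_jy_j>0\ \text{ for every maximizing index } j. \tag{10}$$

Now adopt the Lyapunov function $V=\max\{\tau,v\}$. Along a solution, $V$ and all $|x_j|$, $|y_j|$ are Lipschitz in time. At almost every time they are all differentiable and (4) holds. Fix such a time with $x\neq0$.

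A nonnegative function that is differentiable at one of its zeros has derivative zero there. Thus $x_j=0$ implies $\dot x_j=0$, and $V$ has the same derivative as any term that attains the maximum. From (5),
$$\dot v=\tfrac12s^T\dot x\le-\tfrac12\|s\|^2. \tag{11}$$
There are three cases.

1. *$\tau>v$.* For a maximizing index, (10) gives $s_j={\rm sign}(y_j)$. Hence $\dot V=(-1+s_jd_j)/(1-\delta_j)\le-1$.

2. *$\tau\le v$ and $x$ has at least two nonzero components.* Then $\|s\|^2\ge2$, and (11) gives $\dot V\le-1$.

3. *$\tau\le v$ and $x=x_je_j$.* Then $\dot x=-\nu x$ for some scalar $\nu$, so $\dot y=-\nu y$. Since $x_jy_j=y^TMy>0$, we have $s_j={\rm sign}(y_j)$ and $\nu|y_j|=1-s_jd_j\ge1-\delta_j$. Thus $\nu\tau\ge1$ and $\dot V=-\nu v\le-1$.

Therefore $\dot V\le-1$ almost everywhere outside the origin. The solution reaches the origin within time $V(\sigma_0)$ and cannot leave it. ∎

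**Reaching time LMIs:** Let $Z_d=P_d^{-1}={\rm diag}(z_1,\dots,z_n)>0$ and $Y=KZ_d$. As in [1], inequality (2) holds on all of $\mathbb B$ if
$$\begin{bmatrix}B_iY+Y^TB_i^T+\beta I&Z_d&\delta Z_d\\ \bullet&-I&0\\ \bullet&\bullet&-\beta I\end{bmatrix}<0,\quad i\in\mathbb K. \tag{12}$$
Moreover, $\Theta(\sigma_0)\le\theta$ if and only if some $\zeta\in\mathbb R^n$ satisfies, for all $j$,
$$\begin{bmatrix}\zeta_j&\sqrt{|\sigma_{0j}|}\\ \bullet&z_j\end{bmatrix}\ge0,\qquad \begin{bmatrix}\theta-\zeta_j&\zeta^T\\ \bullet&(\theta-\zeta_j)I\end{bmatrix}\ge0,\qquad \sum_{l=1}^n\zeta_l\le\theta. \tag{13}$$
Minimizing $\theta$ subject to (12), (13) and the control bounding LMI of [1] is a convex problem. The gain $K=YZ_d^{-1}$ guarantees $T_r(\sigma_0)\le\theta$ for every $B\in\mathbb B$. The feasible gains are those of [1], and $\Theta(\sigma_0)<2v(\sigma_0)$ whenever $\sigma_0$ has at least two nonzero components.

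**Remark 1.** The constancy of $B$ is essential. Take $\delta=0$ and $x(0)=[1\ 1]^T$. Apply $M=\left[\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right]$, with $\lambda>0$, until $x_1=0$, and $M=I$ afterwards. The origin is reached at time $(1+2\lambda)/(1+\lambda)$, which tends to $2v(\sigma_0)=2$ as $\lambda\to\infty$.

## IV. Optimality of the Estimate

From here to the end of Section V, $\delta=0$ and $x_0=2P_d\sigma_0\neq0$. Condition (2) then reads $M+M^T\ge2I$, and every such $M$ corresponds to the closed-loop matrix $BK=-\frac12P_d^{-1}M$.

To obtain slow systems, we prescribe a trajectory and then interpolate a matrix, as is done in the worst-case analysis of optimization methods [8]. Suppose that $x_0$ has $k$ nonzero components and at least $L$ zero ones. Let
$$q^0=x_0/\|x_0\|_1,\qquad h^0={\rm sign}(x_0),$$
and let $q^j=h^j$, $j=1,\dots,L$, be distinct coordinate vectors at zero positions of $x_0$. Then $(h^i)^Tq^j$ equals one for $i=j$ and zero otherwise.

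Take positive numbers $a_j,b_j$ and coefficients $c_l\in[-1,1]$, $l\in\mathbb Z$, with $c_0=c_1=1$. Let $S$ and $\Xi$ have the columns
$$s^j=\sum_{l=0}^Lc_{l-j}h^l,\qquad \xi^j=a_jq^j-b_jq^{j+1},\qquad j=0,\dots,L-1,$$
so that
$$(S^T\Xi)_{ij}=a_jc_{j-i}-b_jc_{j-i+1}. \tag{14}$$
If $G=S^T\Xi-S^TS$ is nonsingular, define
$$M=I+X^TGX,\qquad X=G^{-1}(\Xi-S)^T. \tag{15}$$
This is a multiple secant formula of the kind used in quasi-Newton methods [9]. Since $GXS=G^T$, it satisfies $MS=\Xi$.

We have $s^j\in{\rm Sign}(x)$ throughout the cone generated by $q^j$ and $q^{j+1}$. Put $m_0=\|x_0\|_1$ and $m_{j+1}=m_jb_j/a_j$. The path that moves from $m_jq^j$ to $m_{j+1}q^{j+1}$ with velocity $-\xi^j=-Ms^j$ is therefore a solution of (4), and
$$T_r\ge\sum_{j=0}^{L-1}m_j/a_j. \tag{16}$$

**Theorem 2.** *Let $\delta=0$, and let a diagonal $P_d>0$ and $\sigma_0\neq0$ be given.*

*(a) Some $n\times n$ matrix $BK$ satisfying (2) has $T_r(\sigma_0)\ge\|P_d\sigma_0\|+\|P_d\sigma_0\|_\infty$.*

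*(b) For each $\varepsilon>0$ there is an $L$ with the following property. If $L$ zeros are appended to $\sigma_0$ and any $L$ positive diagonal entries to $P_d$, then some matrix $BK$ of order $n+L$ satisfying (2) has $T_r\ge(1-\varepsilon)\|P_d\sigma_0\|_1$.*

*Hence the supremum of $T_r$ over all systems satisfying (2), with appended states at rest allowed, equals $\Theta(\sigma_0)$.*

*Proof:* For (a), choose $j$ with $|x_{0j}|=\|x_0\|_\infty$ and set
$$y_0=\tfrac12\big(x_0+\|x_0\|\,{\rm sign}(x_{0j})e_j\big),\qquad z=x_0-y_0.$$
Then $z^Ty_0=0$. The matrix $M=I+(zy_0^T-y_0z^T)/\|y_0\|^2$ satisfies $M+M^T=2I$ and $My_0=x_0$. Thus $T_r\ge\tau=\|y_0\|_\infty=(\|x_0\|+\|x_0\|_\infty)/2$.

For (b), take $L$ even, $\lambda>1$, $c_l=0$ for $l\notin\{0,1\}$, and
$$a_0=\lambda+k,\qquad a_j=\lambda+1\ \ (j\ge1),\qquad b_j=\lambda-1.$$
Both $S^T\Xi$ and $S^TS$ are tridiagonal with diagonal $(k+1,2,\dots,2)$. The first has $1+\lambda$ above the diagonal and $1-\lambda$ below it. The second has ones in both places. Hence $G$ is skew-symmetric with determinant $\lambda^L$, and (15) satisfies $M+M^T=2I$.

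For $j\ge1$ we have $m_j/a_j=(m_j-m_{j+1})/2$, so (16) gives
$$T_r\ge\frac{m_1-m_L}{2}=\frac{\|x_0\|_1}{2}\cdot\frac{\lambda-1}{\lambda+k}\left[1-\Big(\frac{\lambda-1}{\lambda+1}\Big)^{L-1}\right].$$
Taking first $\lambda$ and then $L$ large proves (b). The last assertion follows from Theorem 1. ∎

**Remark 2.** No appended states are needed when the second term in (8) is the larger one, which is always the case for $n\le2$. The supremum is the same under the strict LMI, because multiplying $K$ by $1+\varepsilon$ makes (2) strict and divides $T_r$ by $1+\varepsilon$.

## V. Reaching Time under a Phase Bound

Theorem 2 shows that $T_r/\|x_0\|$ can be arbitrarily large. Its proof uses matrices with a dominant skew-symmetric part, so we now bound that part.

Write $M=H+J$, with $H$ symmetric and $J$ skew-symmetric. For $0\le\phi<\pi/2$ and $\kappa=\tan\phi$, we say that $M$ has *phase at most $\phi$* if $H\ge0$ and
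$$|a^TJb|\le\kappa\|a\|_H\|b\|_H\quad\text{for all } a,b. \tag{17}$$
This is the usual sector condition on the numerical range [10]. It is preserved by $M\mapsto X^TMX$ and by adding the identity.

**Theorem 3.** *Let $\delta=0$, let (2) hold, and let $M=-2P_dBK$ have phase at most $\phi<\pi/2$. Then*
$$T_r(\sigma_0)\le\frac{2}{\cos\phi}\,\|x_0\|_1^{\alpha}\|x_0\|^{1-\alpha},\qquad\alpha=\tan^2(\phi/2). \tag{18}$$
*If $\phi<\pi/4$, then also*
$$T_r(\sigma_0)\le\frac{2}{\cos2\phi}\,\|x_0\|. \tag{19}$$

*Proof:* Consider a solution before its arrival time $T$, and let $\ell=\|x\|_1$, $r=\|y\|_H$ and $w=\|s\|_H$. Since $H\ge I$, we have $\dot\ell=-w^2\le-1$ almost everywhere. Also $r^2=y^Tx\le r\|x\|$, so $r_0\le\|x_0\|$.

From $r\dot r=-s^THy$ we may write $\dot r=w\cos\psi$ with $\psi\in[0,\pi]$. The part of $s$ that is $H$-orthogonal to $y$ has $H$-norm $w\sin\psi$, and $y^TJy=0$. Hence (17) gives
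$$\ell=s^THy+s^TJy\le-r\dot r+\kappa rw\sin\psi=-rw\,\frac{\cos(\psi+\phi)}{\cos\phi}. \tag{20}$$
If $\dot r\ge0$, multiply (20) by $\dot r$ and use $-2\cos\psi\cos(\psi+\phi)\le1-\cos\phi$ to obtain
$$\ell\dot r\le\frac{1-\cos\phi}{2\cos\phi}\,rw^2=-\frac{\alpha}{1-\alpha}\,r\dot\ell .$$
The same inequality is trivial if $\dot r<0$. Thus $W=\ell^\alpha r^{1-\alpha}$ is nonincreasing.

Let $R=W(0)/\cos\phi$. While $\ell\ge R$ we have $r\le W(0)$, and (20) gives $w\ge\ell/R$. Hence $\frac{d}{dt}(1/\ell)\ge1/R^2$, and $\ell\le R$ after a time at most $R$. Since $\dot\ell\le-1$, it follows that $T\le2R$, which proves (18).

For (19), we use $\Phi=t\ell+r^2$, a variant of the classical energy for convex gradient flows [11]. By (20),
$$\dot\Phi\le-\ell-tw^2+2\kappa rw\le-\ell+\kappa^2r^2/t. \tag{21}$$
From (4), $\|y-y_0\|_\infty\le t$. Moreover, $H^{-1/2}MH^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $\kappa$, so its norm is at most $\sqrt{1+\kappa^2}$. Therefore
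$$r^2=y_0^TMy+(y-y_0)^Tx\le\sqrt{1+\kappa^2}\,r_0r+t\ell. \tag{22}$$
Wherever $\dot\Phi>0$, (21) gives $t\ell<\kappa^2r^2$. Since $\kappa<1$, (22) then gives $r\le r_0\sqrt{1+\kappa^2}/(1-\kappa^2)$, and so
$$\Phi\le(1+\kappa^2)r^2\le r_0^2/\cos^22\phi.$$
As $\Phi$ is absolutely continuous and $\Phi(0)=r_0^2$, it never exceeds $r_0^2/\cos^22\phi$. Finally, $\ell(T/2)\ge T/2$ gives $T^2/4\le\Phi(T/2)$, which proves (19). ∎

**Phase bounding LMI:** Since $Z_dMZ_d=-2BY$, the phase bound holds on all of $\mathbb B$ if (12) is supplemented by the conic sector constraints [12]
$$\begin{bmatrix}\kappa(B_iY+Y^TB_i^T)&B_iY-Y^TB_i^T\\ \bullet&\kappa(B_iY+Y^TB_i^T)\end{bmatrix}\le0,\quad i\in\mathbb K.$$

Let $\Gamma_n(\phi)$ be the supremum of $T_r/\|x_0\|$ over all initial states and all systems of order $n$ covered by (18). Theorem 3 shows that $\Gamma_n(\phi)$ is bounded in $n$ for $\phi<\pi/4$. This fails for large phases.

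**Theorem 4.** *Let $\phi<\pi/2$ satisfy $\tan\phi\ge100$. There is a constant $C>0$, depending only on $\phi$, such that for all sufficiently large $n$,*
$$C\,n^{\frac12-20\cot\phi}\le\Gamma_n(\phi)\le\frac{2}{\cos\phi}\,n^{\frac12-\frac{\cos\phi}{1+\cos\phi}}. \tag{23}$$

*Proof:* The upper bound follows from (18) and $\|x_0\|_1\le\sqrt n\|x_0\|$. For the lower bound we use (15). Set
$$\varepsilon=5/\kappa\le1/20,\quad\eta=1-\varepsilon,\quad\gamma=3/4,\quad\rho=\sqrt{\gamma\eta},\quad c=\frac{16}{21(1-4\varepsilon)}<1.$$
Besides $c_0=c_1=1$, the only coefficients that may be nonzero are
$$c_{-2}=-\eta^2\gamma^3c,\qquad c_{-1}=\eta\big(1-\gamma(1+\eta c)\big),\qquad c_2=c_3=-c,$$
all of which lie in $[-1,1]$. The numbers $\mu_l=c_l-\eta c_{l+1}$ vanish for $|l|>3$ and satisfy
$$\mu_0=\varepsilon,\quad\mu_1=1+\eta c,\quad\mu_2=-\varepsilon c,\quad\mu_3=-c,\quad\mu_{-l}=-\rho^{2l}\mu_l\ \ (l\ge1). \tag{24}$$
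The last relation is immediate for $l=1,3$. For $l=2$ it reduces to $c(\gamma\eta-\gamma^3-\gamma^2\varepsilon)=1-\gamma$, which holds by the choice of $c$.

Let $x_0$ have $k=\lceil n/2\rceil$ components equal to one and the others zero. Let $L$ be the largest integer with $k\rho^{2L}\ge1$. For large $n$ we have $1\le L\le n-k$. Put
$$\lambda=6600/\varepsilon,\qquad a_j=\lambda k\rho^{2j},\qquad b_j=\eta a_j,\qquad A={\rm diag}(a_j).$$
By (14), the entries of $A^{-1/2}S^T\Xi A^{-1/2}$ are $\rho^{j-i}\mu_{j-i}$. By (24), this matrix equals $\varepsilon I+\Omega$, where $\Omega$ is skew-symmetric and
$$\|\Omega\|\le2(2\rho+\varepsilon\rho^2+\rho^3)<4.9.$$

Next, $\|h^l\|^2\le k\rho^{2l}$ for $0\le l\le L$, and $\rho^4>1/2$. Hence $\|s^j\|^2\le6k\rho^{2j-4}\le12a_j/\lambda$. The vectors $s^i$ and $s^j$ are orthogonal when $|i-j|>5$. Each row of the symmetric matrix $A^{-1/2}S^TSA^{-1/2}$ thus has at most eleven nonzero entries, each of modulus at most $12/\lambda$. Its norm is therefore at most $132/\lambda=\varepsilon/50$.

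It follows that $A^{-1/2}GA^{-1/2}$ has symmetric part at least $0.98\,\varepsilon I=(4.9/\kappa)I$ and skew-symmetric part $\Omega$. So $G$ is nonsingular and has phase at most $\phi$. The matrix (15) then satisfies (2) and has phase at most $\phi$.

Finally, $m_j=k\eta^j$, and the last term of (16) gives $T_r\ge\gamma^{1-L}/\lambda$. We have $(\gamma\eta)^{-(L+1)}>k$ and
$$\frac{\ln\gamma}{\ln(\gamma\eta)}\ge1-\frac{\ln\eta}{\ln\gamma}\ge1-4\varepsilon.$$
Hence $T_r\ge\gamma^2k^{1-4\varepsilon}/\lambda$. Dividing by $\|x_0\|=\sqrt k$ and using $4\varepsilon=20\cot\phi$ proves (23). ∎

**Remark 3.** As $\phi\to\pi/2$, both exponents in (23) fall short of $1/2$ by an amount of order $\pi/2-\phi$, so this order is exact. The critical phase at which $\Gamma_n(\phi)$ ceases to be bounded lies between $\pi/4$ and $\arctan100$. We have not determined it.

## VI. Illustrative Examples

Theorem 1 is now applied to the VSC gains published in [1]. The new values below are evaluations of (6)–(8) from the rounded data given there.

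### A. Visual robotics servoing

Here $\sigma_0=[1\ 1]^T$, and the closed-loop polytope is
$$BK=-k\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad\tfrac1{\sqrt2}\le a\le1,\quad|b|\le\tfrac1{\sqrt2}.$$
The actual camera rotations correspond to $a^2+b^2=1$. Inequality (2) holds with $P_d=pI$, $p=1/(\sqrt2k-2\delta)$ and, for $\delta>0$, $\beta=\delta/p$. Thus
$$v(\sigma_0)=2p,\qquad\tau(\sigma_0)=\frac{a+|b|}{k(a^2+b^2)-\delta\sqrt{a^2+b^2}}.$$

- **No disturbance ($k=6.5642$):** The estimate of [1] is 0.4309. Over the camera rotations, the maximum of $\tau$ is $\sqrt2/k=v(\sigma_0)$. The worst reaching time is therefore exactly half of that estimate, $0.2154$, in line with the simulation in [1]. Over the whole polytope it is exactly $\Theta(\sigma_0)=(1+\sqrt2)p\approx0.2601$. This value is attained at $a=1/\sqrt2$, $b=1-1/\sqrt2$, which is not a vertex.

- **Disturbance with $\delta=2$ ($k=7.6551$):** The estimate of [1] is 0.5860, and the true value was left undetermined there. Since $\tau$ decreases along rays of the $(a,b)$ plane, its maximum lies on the edge $a=1/\sqrt2$. A scalar maximization gives $0.3413$, which exceeds $v(\sigma_0)=0.2930$. By Theorem 1, this is the worst reaching time over the polytope and all admissible disturbances.

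### B. Underwater Remotely Operated Vehicle

For this disturbance free third-order model, [1] reports $2v(\sigma_0)\le1.3037$. Each of the two uncertain actuator gains enters $BK$ through a rank-one term. Every component of $(BK)^{-1}\sigma_0$ is thus linear fractional, hence monotone, in each gain, and $\tau$ is maximal at a vertex. Its four vertex values are approximately $0.530$, $0.550$, $0.410$ and $0.426$. By (7), the worst reaching time lies between $0.549$ and $0.652$, so the guarantee is halved with the same controller.

## VII. Conclusions

For a constant input matrix, the Persidskii LMI implies that VSC is either time optimal for its control range or at least twice as fast as the usual estimate. The resulting bound (8) preserves convexity of the design and is optimal in the sense of Theorem 2. Without disturbances, a phase bound below 45° removes the dependence on the dimension, and a phase bound close to 90° does not.

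The Lyapunov functions used here are not diagonal, but they are applied under the diagonal LMI and do not enlarge the class of stabilized systems. Three questions remain open: the critical phase, the extension of Theorem 3 to disturbed systems, and the supremum in Theorem 2 for a fixed dimension when the first term of (8) dominates.
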